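\documentclass[11pt]{amsart}
\usepackage[text={420pt,660pt},centering]{geometry}
\usepackage{amssymb,mathrsfs,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\sS}{\mathscr{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\renewcommand{\d}{\mathrm{d}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[A quenched kinematic formula]{A quenched kinematic formula for non-convex species coupled by random rotations}
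\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a fixed number of species, each carried by the sphere of radius $\sqrt N$ in its own copy of $\R^N$, and couple them by independent Haar rotations. For every weight on the product of the spheres whose logarithm is $O(\sqrt N)$-Lipschitz, we determine the quenched log-partition function up to $o(N)$ by a variational formula that contains no random matrix. No convexity, symmetry, or independence of the sites is assumed. When the weight factorizes over the species, each factor splits into pieces whose codimensions add up; these codimensions are functions of a Parisi order parameter. In a zero-temperature limit, this gives the distance between an arbitrary subset of the sphere and a random rotation of another one, up to $o(\sqrt N)$. The proof uses the dimension of the species as a time variable.
\end{abstract}

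\maketitle

\section{Introduction}

In~\cite{chen}, Chen considered spin glasses made of several species, which may lie in distinct vector spaces and need not have commensurable sizes. He showed that a limit of the free energy has to be a critical value of an explicit functional. For Gaussian couplings and spins that are independent under the reference measure, this limit has since been identified~\cite{cim,bm,bchim}. In this work, a species is only a weight on the sphere of its own vector space, and the disorder is only the relative position of these spaces. For a fixed number of species and weights with a Lipschitz logarithm, we determine the free energy to leading order. The statements are in Section~\ref{s.main}.

This is the quenched form of a classical question. For measurable subsets $A,B$ of a sphere and a Haar rotation $U$, the kinematic formula gives $\E\,\mathrm{vol}(A\cap UB)=\mathrm{vol}(A)\,\mathrm{vol}(B)$. In high dimension, this average is dominated by rare rotations, already when $A$ and $B$ are caps. For convex cones, whether $A$ typically meets $UB$ is decided by one number attached to each cone~\cite{almt}. Without convexity, the question contains orthogonally invariant spin glasses, and the number has to be replaced by a function.

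Let us explain why a new argument is needed. The results above rely on Gaussian interpolation, and on the permutations of the sites, which act transitively once an empirical measure is fixed. Here the disorder is not Gaussian and there are no sites. What survives is the dependence on the sizes of the species, which is bounded in~\cite[Lemmas~2.3 and~2.4]{chen}. We turn this dependence into an evolution. We remove one random direction at a time from every species, and show that a saddle value is approximately conserved.

\subsection{Setting}

\subsubsection{Species and free energy}
Let $\sS$ be a set of $\ell\ge2$ species. We write $\bS_n$ for the sphere of radius $\sqrt n$ in $\R^n$ and set $\Sigma_n=\bS_n^\sS$. The uniform probability measures on these spaces are $\d x$ and $\d\sigma$. The mass of a measure $P$ is $|P|$. Let $\mathcal L_N(L)$ be the set of functions $u:\Sigma_N\to[-LN,LN]$ that are $L\sqrt N$-Lipschitz for the Euclidean distance. With $(U_s)_{s\in\sS}$ independent and Haar distributed on $SO(N)$, we set
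\[
Z_N(u)=\int_{\bS_N}\exp u\big((U_sx)_{s\in\sS}\big)\,\d x,\qquad \bar F_N(u)=\frac1N\E\log Z_N(u).
\]
We do not use the minus sign of~\cite{chen}. Concentration on $SO(N)^\ell$ \cite[Theorem~5.17]{meckes} gives
\begin{equation}\label{e.conc}
\mathbb P\big(|\log Z_N(u)-N\bar F_N(u)|\ge tN\big)\le2\exp(-cNt^2/L^2).
\end{equation}

\subsubsection{Order parameters}
Fix a cutoff $\rho\in(0,1)$ and put $b=1/(1-\rho)$. For a probability measure $\mu$ on $[0,\rho]$, we set $\zeta(r)=\mu([0,r])$ and, for $r\in[0,\rho]$,
\[
\chi(r)=\int_r^1\zeta=\int(1-r\vee r')\,\d\mu(r'),\qquad w(r)=\frac1{\chi(r)}.
\]
Let $\cW$ be the set of these functions $w$. We use $w$ as the order parameter, and $\mu,\zeta,\chi$ are always those attached to it. We have $1\le w\le b$ and $\dot w=\zeta w^2$. Integrals in $r$ are over $[0,\rho]$ unless stated otherwise. The Crisanti--Sommers entropy is
\[
\mathsf S(w)=\frac12\int\Big(w-\frac1{1-r}\Big)\d r\ \ge0.
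\]

\subsubsection{Functionals}
Let $(B_s)_{s\in\sS}$ be independent standard Brownian motions in $\R^n$, with joint filtration $(\cF_r)$. A \textbf{profile} is a family $k=(k_s)$ of measurable maps $k_s:[0,\rho]\to[0,1]$. A \textbf{control} is a family $z=(z_s)$ of progressively measurable $\R^n$-valued processes with $|z_s|\le\sqrt n$. For $x\in\bS_n$ and $\sigma\in\Sigma_n$, we define
\begin{gather*}
\Lambda_{s,w}(x)=\int w\sqrt{k_s}\,x\cdot\d B_s-\frac12\int k_s\Big(\dot w\big(|x-z_s|^2-n(1-r)\big)+nw\Big)\d r,\\
\Lambda_w(\sigma)=\sum_{s}\Lambda_{s,w}(\sigma_s)-(\ell-1)n\,\mathsf S(w).
\end{gather*}
These expressions are affine in $w$. For a nonzero finite measure $P$ on $\Sigma_n$, we set
\begin{equation}\label{e.JV}
J_P(k,w)=\sup_z\E\log\int e^{\Lambda_w}\d P,\qquad
V_P=\sup_{k,z}\E\log\int\exp\Big(\inf_{w\in\cW}\Lambda_w(\sigma)\Big)\d P(\sigma).
\end{equation}
In $V_P$, each configuration has its own order parameter. The \textbf{codimension} of a nonzero finite measure $\nu$ on $\bS_n$ is the function of $w$ defined with a single species by
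\[
\mathsf c_\nu(w)=\mathsf S(w)-\frac1n\sup_{k_s,z_s}\E\log\int e^{\Lambda_{s,w}}\d\nu .
\]

\subsection{Main results}\label{s.main}

For $u\in\mathcal L_N(L)$, we write $\mathcal V_{N,\rho}(u)=N^{-1}V_P$ with $\d P=e^u\d\sigma$.

\begin{theorem}[Quenched kinematic formula]\label{t.main}
For every $\ell\ge2$ and $L<\infty$,
\[
\lim_{\rho\to1}\limsup_{N\to\infty}\sup_{u\in\mathcal L_N(L)}\big|\bar F_N(u)-\mathcal V_{N,\rho}(u)\big|=0 .
\]
\end{theorem}

\begin{theorem}[Additivity of codimensions]\label{t.add}
To every nonzero finite measure $\nu$ on $\bS_N$, one can attach a family $\mathscr P(\nu)$ of at most $N^2$ restrictions of $\nu$ to disjoint Borel sets, so that the following holds. For every $\ell\ge2$ and $L<\infty$,
\[
\lim_{\rho\to1}\limsup_{N\to\infty}\sup_u\Big|\bar F_N(u)-\max_{\nu_s\in\mathscr P(e^{u_s}\d x)}\ \inf_{w\in\cW}\Big\{\mathsf S(w)-\sum_{s\in\sS}\mathsf c_{\nu_s}(w)\Big\}\Big|=0,
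\]
where the supremum is over $u\in\mathcal L_N(L)$ of the form $u(\sigma)=\sum_su_s(\sigma_s)$.
\end{theorem}

The pieces of a species and their codimensions do not depend on the other species. At $\mu=\delta_0$, we have $\mathsf S=0$ and $\mathsf c_\nu=-N^{-1}\log|\nu|$, so this choice returns the classical averaged formula.

\begin{corollary}[Arbitrary sets and reference measures]\label{c.main}
Let $\ell=2$ and let $U$ be Haar distributed on $SO(N)$. The following bounds hold up to an error that vanishes as $N\to\infty$ and then $\rho\to1$, for fixed $\beta$ and $L$, uniformly over the other data.
\begin{enumerate}
\item For nonempty $A,B\subset\bS_N$ and $\beta\ge2$, let $u(x,y)=-\beta\sqrt N(\dist(x,A)+\dist(y,B))$. Then, with $C$ an absolute constant,
\[
\big|N^{-1/2}\,\E\dist(A,UB)+\beta^{-1}\mathcal V_{N,\rho}(u)\big|\le C\beta^{-1}\log\beta .
\]
\item Let $\nu$ be a probability measure on $\bS_N$, let $v:\bS_N\to[-LN,LN]$ be $L\sqrt N$-Lipschitz, and let $\beta\ge2L$. Let $\pi_\beta(x',\cdot)$ be the probability density on $\bS_N$ proportional to $e^{-\beta\sqrt N|x'-\cdot|}$, and let $u(x,y)=\log\int\pi_\beta(x',x)\,\d\nu(x')+v(y)$. Then
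\[
\Big|\frac1N\E\log\int e^{v(Ux)}\d\nu(x)-\mathcal V_{N,\rho}(u)\Big|\le\frac{2L}\beta .
\]
\end{enumerate}
\end{corollary}

In Part~(2), the choice $v(y)=y\cdot Dy$, with $D$ of bounded operator norm, is the orthogonally invariant spin glass with an arbitrary reference measure on the sphere. If $v$ is the log-Laplace transform of a probability measure on a ball of radius $L\sqrt N$, we obtain the bipartite model with an orthogonal coupling matrix.

The formulas are invariant under reflections, so the results also hold on $O(N)$. They involve $N$-dimensional Brownian motions, since $u$ is an arbitrary Lipschitz function. We claim neither a rate nor that $\bar F_N(u_N)$ converges along an arbitrary sequence $(u_N)$.

\subsection{Related works}

For Gaussian non-convex models, the critical point representation is due to~\cite{cm,chen}, and the existence of the limit to~\cite{ho}. The limit is identified in~\cite{cim,bm} for Ising spins, in~\cite{cmsph} for spherical spins, and in~\cite{bchim} for bounded vector spins; see also~\cite{ccm}. Our main external input is a convexity theorem from~\cite{bchim}, recalled as Theorem~\ref{t.bchim}. Our pieces replace the slices with a fixed empirical measure used in~\cite{bm,bchim}. We construct them by a decrement argument of the kind used for regularity lemmas.

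Replica predictions for Haar disorder go back to~\cite{mpr,kab}. For orthogonally invariant Ising models, the free energy was found at high temperature in~\cite{fw} and at all temperatures in~\cite{oai1}. The spherical perceptron with invariant disorder is treated in~\cite{oai2}. The last two works are the closest to ours. In both, the spins are uniform on the cube or on the sphere, and the energy is a sum over coordinates in suitable bases.

On the geometric side, Gordon~\cite{gordon} gave a one-sided criterion for an arbitrary set to miss a random subspace. Sharp thresholds for two or more convex cones are in~\cite{almt,mt}.

We use the control representation of the Parisi functional~\cite{ac} in the high-dimensional form of~\cite{bm,bchim}. The functional $V_P$ is in the spirit of the un-inverted formulas of~\cite{uninv}, and the weight $1/\chi$ appears in the control problems of~\cite{mz}. The selection of pieces in Section~\ref{s.saddle} is inspired by Blackwell's approachability theorem~\cite{blackwell}.

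\subsection{Outline of the paper}

In Section~\ref{s.analytic}, we split any measure into pieces on which $J_P$ is almost concave in $k$. In Section~\ref{s.cavity}, we compute the change of $J_P$ when one dimension is removed from such a piece. In Section~\ref{s.saddle}, we show that this change is small at saddle points, and that the saddle value passes to one of the new pieces. In Section~\ref{s.proofs}, we iterate and prove the main results.

\section{Analytic properties of the functional}\label{s.analytic}

Until Section~\ref{s.proofs}, the cutoff $\rho$ is fixed. We allow $k_s$ to take values in $[0,4]$, but suprema over $k$ are still over profiles. The set of such $k$ is compact and metrizable for weak convergence. Constants $C_\rho$ depend only on $\rho$ and $\ell$. Constants $C$ may also depend on the parameters $\tau,\delta,\eta,\cW_0$ introduced below. None of them depends on $n$ or $P$.

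\subsection{Order parameters, cascades, and the branch}

The set $\cW$ consists of the positive functions $w$ such that $1/w$ is concave, $w(\rho)=b$, and $0\le\dot w\le b^2$. It is convex, because harmonic means of positive concave functions are concave. By Helly's theorem, it is compact for the distance $\|\dot w-\dot{\tilde w}\|_{L^1}$. Let $B^*=\max_{s,r}|\int_0^r\sqrt{k_s}\,\d B_s|$, so that $\E (B^*)^2\le C_\rho n$. Integration by parts gives
\begin{equation}\label{e.lip}
|\Lambda_w|\le C_\rho(n+\sqrt nB^*),\qquad|\Lambda_w-\Lambda_{\tilde w}|\le C_\rho(n+\sqrt nB^*)\|\dot w-\dot{\tilde w}\|_{L^1}.
\end{equation}

We call $w$ \textbf{regular} if $\mu$ has a smooth positive density on $[0,\rho]$. For smooth $w$, this amounts to the affine conditions $w(\rho)=b$, $\dot w(0)=0$, $\dot w(\rho)=b^2$, and to the open convex conditions $w>0$, $\ddot w>2\dot w^2/w$. A \textbf{cell} $\cW_0$ is the convex hull of finitely many regular elements. In its affine hull, it has a compact convex neighborhood $\cW_1$ made of regular elements. We use the $L^2$ norm $|\cdot|$ on this finite-dimensional set. For every $\eta>0$, there is a cell that is $\eta$-dense in $\cW$.

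Let $\mathfrak R$ be the Ruelle cascade with uniformly distributed overlap $\alpha\wedge\alpha'$, as in~\cite{chen}. Let $\bq=(\bq_s)$ be bounded increasing paths $[0,1)\to\R_+$, and let $X_s(\alpha)\in\R^n$ be independent centered Gaussian fields with covariances $\bq_s(\alpha\wedge\alpha')\mathrm{Id}$. We set
\[
\Psi_P(\bq)=\E\log\iint\exp\sum_s\Big(\sigma_s\cdot X_s(\alpha)-\frac n2\bq_s(1)\Big)\d P(\sigma)\,\d\mathfrak R(\alpha),
\]
and write $\la\cdot\ra$ for the associated Gibbs measure. The derivative of $\Psi_P$ in $\bq_s$ is $-n/2$ times an increasing path with values in $[0,1]$; this is~\cite[Lemma~4.9]{chen} for one spin in $\R^{n\ell}$. Hence, using Jensen's inequality for the first line and integration by parts for the second,
\begin{gather}
\log|P|-\frac n2\sum_s\bq_s(1)\le\Psi_P(\bq)\le\log|P|,\label{e.range}\\
|\Psi_P(\bq)-\Psi_P(\bq')|\le n\,\mathsf d(\bq,\bq'),\qquad\mathsf d(\bq,\bq')=\sum_s\sup_{a\in[0,1]}\Big|\int_a^1(\bq_s-\bq'_s)\Big|.\label{e.weak}
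\end{gather}

Given $(k,w)$, we define
\[
q_s(r)=\int_0^rw^2k_s,\qquad\mathsf e(q)=\int(\chi+r\zeta)\,\d q,\qquad\mathsf T=\frac12\sum_s\mathsf e(q_s)+(\ell-1)\mathsf S(w).
\]
Let $\Phi$ solve the Parisi equation on $[0,\rho]\times(\R^n)^\sS$,
\[
\partial_r\Phi+\frac12\sum_s\dot q_s\big(\Delta_s\Phi+\zeta|\nabla_s\Phi|^2\big)=0,\qquad\Phi(\rho,X)=\log\int e^{\sum_s\sigma_s\cdot X_s}\d P(\sigma).
\]
We have $|\nabla_s\Phi|\le\sqrt n$. For any bounded progressive $z$, let $X^z(0)=0$ and $\d X^z_s=\zeta z_s\,\d q_s+\sqrt{\dot q_s}\,\d B_s$. Expanding the square in $\Lambda_w$ and applying It\^o's formula, we get
\begin{equation}\label{e.ito}
\log\int e^{\Lambda_w}\d P+n\mathsf T=\Phi(\rho,X^z(\rho))-\frac12\sum_s\int\zeta|z_s|^2\d q_s\le\Phi(0,0)+\mathsf M .
\end{equation}
Here $\mathsf M$ is the final value of a centered martingale with quadratic variation at most $C_\rho n$. Equality holds for the feedback control $m_s(r)=\nabla_s\Phi(r,X(r))$, whose trajectory $X$ is called the \textbf{branch}. With the usual identification of the cascade with the Parisi equation, this gives
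\begin{equation}\label{e.J=}
J_P(k,w)+n\mathsf T=\Phi(0,0)=\Psi_P(q\circ\zeta^{-1})+\frac n2\sum_sq_s(\rho).
\end{equation}
Thus $J_P$ is increasing in $P$, and it is convex in $w$ by~\eqref{e.JV}. We have $|J_P-\log|P||\le C_\rho n$, and $J_P=\log|P|$ at $\mu=\delta_0$. By~\eqref{e.lip} and~\eqref{e.weak}, the functions $J_P/n$ are equicontinuous.

Now let $w$ be regular. After running the branch, sample $\sigma$ from $P$ tilted by $\exp\sum_s\sigma_s\cdot X_s(\rho)$, and let $\mathsf C_s(r)$ be the covariance of $\sigma_s$ given $\cF_r$. We use two standard facts; see \cite[Theorem~4.4]{pan}, \cite[Section~3 and Appendix~A]{bm}, and \cite[Section~3]{bchim}. First,
\begin{equation}\label{e.hess}
m_s(r)=\E[\sigma_s\,|\,\cF_r],\qquad\nabla_s^2\Phi(r,X(r))=\zeta(r)\mathsf C_s(r)+\E\Big[\int_r^\rho\mathsf C_s\,\d\mu\,\Big|\,\cF_r\Big].
\end{equation}
Second, take $\bq=q\circ\zeta^{-1}$. Under $\E\la\cdot\ra$, the array $(\alpha^i\wedge\alpha^j)$ has the same law as under the cascade. Given this array, the pairs $(\sigma^i,X(\alpha^i))$ are copies of $(\sigma,X(\rho))$ whose branches coincide up to the times $\zeta^{-1}(\alpha^i\wedge\alpha^j)$ and continue independently afterwards.

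We set
\[
p_s(r)=\frac1n\E|m_s(r)|^2,\qquad\Gamma_s(r)=\int_r^\rho(p_s(r')-r')\,\d\mu(r'),\qquad\chi_s(r)=\frac1n\E\Delta_s\Phi(r,X(r)).
\]
The function $p_s$ is increasing. Note that $\chi+r\zeta=1-\int_r^\rho r'\d\mu$ and $\d m_s=\sum_{s'}\sqrt{\dot q_{s'}}\,\nabla_s\nabla_{s'}\Phi\,\d B_{s'}$. The trace of~\eqref{e.hess} and the Cauchy--Schwarz inequality therefore give
\begin{equation}\label{e.dim}
\chi_s=\chi-\Gamma_s-\zeta\,(p_s-r),\qquad n\,\d p_s\ge\E|\nabla_s^2\Phi|^2\,\d q_s\ge n\chi_s^2\,\d q_s .
\end{equation}

\subsection{Decomposition into concave pieces}

\begin{theorem}[{\cite[Theorem~1.1]{bchim}}]\label{t.bchim}
For every probability measure $P$ on $\Sigma_n$, the function $\bq\mapsto\inf_g\{\Psi_{e^gP}(\bq)-\int g\,\d P\}$ is concave, where $g$ ranges over bounded measurable functions.
\end{theorem}

This is the first assertion of the cited theorem, for the spin $\sigma/\sqrt{n\ell}$ in the unit ball of $\R^{n\ell}$ and block-diagonal paths, with the opposite sign convention.

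Let $\mathcal Q_\kappa$ be the set of $\bq$ bounded by $1/\kappa$. We say that $P$ is \textbf{$\kappa$-concave} if $0\le\Psi_P-\bar\Psi\le\kappa n$ on $\mathcal Q_\kappa$ for some concave $\bar\Psi$. A \textbf{$\kappa$-decomposition} is an identity $P=P_0+\sum_{l=1}^IP_l$ with $I\le e^{\sqrt n}$, $|P_0|\le e^{-n/\kappa}|P|$, and $\kappa$-concave \textbf{pieces} $P_1,\dots,P_I$.

\begin{lemma}[Decomposition]\label{l.dec}
For $\ell\ge1$, $\kappa>0$, and $n\ge n_0(\kappa,\ell)$, every $P$ has a $\kappa$-decomposition whose pieces are at most $n^2$ restrictions of $P$ to disjoint Borel sets.
\end{lemma}

\begin{proof}
Set $A=\ell/\kappa$ and $c=\kappa/(8A+2\kappa)$. Let $\mathcal N$ be a finite $\kappa/4$-net of $(\mathcal Q_\kappa,\mathsf d)$. Call $P$ stable if every restriction $P'$ with $|P'|\ge c|P|$ satisfies $\Psi_{P'}\ge\Psi_P-\kappa n/4$ on $\mathcal N$. If $P$ is not stable, pass to a violating restriction, and repeat. After $j$ steps, $\sum_{\mathcal N}\Psi$ has dropped by at least $j\kappa n/4$. By~\eqref{e.range}, it has dropped by at most $|\mathcal N|(An+j\log(1/c))$. So $j$ is bounded for large $n$, and every measure has a stable restriction carrying a fixed fraction of its mass. Removing such a restriction $n^2$ times leaves a mass of at most $e^{-n/\kappa}|P|$.

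It remains to show that a stable probability measure $P$ is $\kappa$-concave. Let $\int g\,\d P=0$. If $\int e^g\d P\ge e^{An}$, then $\Psi_{e^gP}\ge0\ge\Psi_P$ on $\mathcal Q_\kappa$ by~\eqref{e.range}. Otherwise $\int(g-An)_+\d P\le1$, and $\Omega=\{g\ge-\kappa n/4\}$ satisfies
\[
0\le An\,P(\Omega)+1-(1-P(\Omega))\kappa n/4 .
\]
Thus $P(\Omega)\ge c$ for $n\ge8/\kappa$. Stability gives $\Psi_{e^gP}\ge\Psi_P-\kappa n/2$ on $\mathcal N$, and then~\eqref{e.weak} gives $\Psi_{e^gP}\ge\Psi_P-\kappa n$ on $\mathcal Q_\kappa$. We conclude by Theorem~\ref{t.bchim}.
\end{proof}

From now on, $\kappa$ is so small that all the paths $q\circ\zeta^{-1}$ lie in $\mathcal Q_\kappa$.

\begin{lemma}[Consequences of concavity]\label{l.cons}
Let $P$ be $\kappa$-concave. Then $\inf_w\sup_kJ_P\le\sup_k\inf_wJ_P+\kappa n$. This remains true on closed convex subsets, and after adding a continuous convex function of $w$. Moreover, given a cell, we have for $w\pm v\in\cW_1$ that
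\begin{equation}\label{e.second}
J_P(k,w+v)+J_P(k,w-v)-2J_P(k,w)\le n(C|v|^2+2\kappa).
\end{equation}
\end{lemma}

\begin{proof}
By convexity in $w$, the minimax theorem holds with finite mixtures of profiles. For fixed $w$, the path $q\circ\zeta^{-1}$ and the term $\mathsf T$ are affine in $k$. Replacing a mixture by its mean therefore loses at most $\kappa n$.

For~\eqref{e.second}, let $\bq^\pm$ and $\bq$ be the paths attached to $w\pm v$ and $w$. We have
\[
\int_a^1\bq_s=\int(1-a\vee\zeta)\,w^2k_s\,\d r,
\]
and $\zeta=\dot w/w^2$ depends smoothly on $w\in\cW_1$. The second difference of the integrand is $O(|v|^2)$, except where $|\zeta-a|\le C|v|$. That set has length $O(|v|)$, and there the second difference is $O(|v|)$. Hence $\mathsf d(\frac12(\bq^++\bq^-),\bq)\le C|v|^2$. The claim follows from concavity,~\eqref{e.weak}, and~\eqref{e.J=}, whose explicit terms are smooth in $w$.
\end{proof}

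\begin{lemma}[Comparison of the two functionals]\label{l.V}\leavevmode
\begin{enumerate}
\item If $P=\sum_{l=0}^IP_l$ with $I\le e^{\sqrt n}$, then
\[
J_P\le\max_lJ_{P_l}+C_\rho n^{3/4},\qquad V_P\le\max_l\sup_k\inf_wJ_{P_l}+C_\rho n^{3/4}.
\]
\item Let $\eps>0$. If $\kappa$ is small and $n$ is large, every $\kappa$-concave $P$ has $V_P\ge\inf_w\sup_kJ_P-\eps n$.
\item The uniform measure satisfies $V_{\d\sigma}\ge-o(n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Apply~\eqref{e.ito} to each $P_l$ with the same $k$ and $z$. For the second bound, use for $P_l$ the $w$ that minimizes $J_{P_l}(k,\cdot)$. The expected maximum of the martingales is at most $C_\rho n^{3/4}$.

(2) By Lemma~\ref{l.cons}, it suffices to bound $V_P$ from below in terms of $\inf_wJ_P(k,w)$, for each $k$. Fix an $\eta$-dense cell, let $w$ minimize $J_P(k,\cdot)$ over it, and use the feedback control for $(k,w)$. Let $w+v$ be a vertex of the cell and let $\theta>0$ be small. Since $\Lambda$ is affine in $w$, we get from~\eqref{e.ito},~\eqref{e.second}, and minimality that
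\[
\log\E\big[e^{\theta(\Lambda_w-\Lambda_{w+v})(\sigma)}\,\big|\,\cF_\rho\big]\le J_P(k,w-\theta v)-J_P(k,w)+\mathsf M'\le n(C\theta^2+2\kappa)+\mathsf M',
\]
where $\E\mathsf M'^2\le C_\rho n$. Summing the exponentials over the vertices, we obtain
\[
\E\max_v(\Lambda_w-\Lambda_{w+v})(\sigma)\le n(C\theta+2\kappa/\theta)+C\sqrt n/\theta .
\]
By Jensen's inequality and~\eqref{e.lip}, $J_P(k,w)-V_P$ is at most this quantity plus $C_\rho\eta n$. We choose $\eta$, $\theta$, and $\kappa$ in this order.

(3) Take $k_s=1$, and take for $z_s$ the process $B_s$ stopped at radius $\sqrt n$. With probability tending to one, no stopping occurs. It\^o's formula for $w|\sigma_s-B_s|^2$ then gives
\[
\Lambda_w(\sigma)=\frac12\sum_s\big(n+n\log b-b|\sigma_s-B_s(\rho)|^2\big)+n\mathsf S(w)+\sum_s\int wB_s\cdot\d B_s .
\]
By integration by parts, the last sum is $O(\sqrt n)$ in $L^2$, uniformly in $w$. Also $|B_s(\rho)|^2/n\to\rho$, so there is a cap of measure $b^{-n/2}e^{o(n)}$ on which $b|\sigma_s-B_s(\rho)|^2\le n+o(n)$. We conclude with $\mathsf S\ge0$, using~\eqref{e.lip} on the exceptional event.
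\end{proof}

\section{Cavity computation}\label{s.cavity}

\subsection{Removing one dimension}

Let $\gamma_\tau$ be the centered Gaussian density with variance $\tau$. Fix $\tau\in(0,1)$ and a species $o\in\sS$. We define the bounded kernel
\[
K(t)=\exp\Big(-\tau\sum_st_s^4\Big)\prod_{s\ne o}\frac{\gamma_\tau(t_s-t_o)}{\gamma_1(t_s)},\qquad t\in\R^\sS .
\]
Let $e=(e_s)$ be independent uniform unit vectors in $\R^n$. To $\sigma\in\Sigma_n$, we attach the angles $t_s=\sqrt n\arcsin(\sigma_s\cdot e_s/\sqrt n)$, and the projections $\sigma'_s$ of $\sigma_s$ on $e_s^\perp$, rescaled to norm $\sqrt{n-1}$. A \textbf{step} replaces $P$ by the image $P^e$ of $K(t)\,\d P$ under $\sigma\mapsto\sigma'$. We view $P^e$ as a measure on $\Sigma_{n-1}$, since our functionals are invariant under linear isometries of each factor. We set
\[
D(P,k,w)=\E\big[J_{P^e}(k,w)-J_P(k,w)\big].
\]
For regular $w$, formula~\eqref{e.J=} gives
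\begin{equation}\label{e.incr}
J_{P^e}-J_P=\mathsf T+\E\big[\log\la e^\phi\ra\,\big|\,e\big],\qquad\phi=\log K(t)+\sum_s(\sigma'_s-\sigma_s)\cdot X_s(\alpha).
\end{equation}

\begin{lemma}[Moment bounds]\label{l.mom}
For regular $w$ and large $n$, the quantities $\E\la e^{2\phi}\ra$, $\E\la|\phi|^a\ra$, and $\E|J_{P^e}-J_P|^a$, for $a\ge1$, are bounded in terms of $\rho,\ell,\tau,a$ only.
\end{lemma}

\begin{proof}
Write $Y_s=X_s(\alpha)\cdot e_s$. Treating $(\sigma_s\cdot e_s)^2\le n/2$ and its complement separately, we find
\[
|(\sigma'_s-\sigma_s)\cdot X_s|\le C(1+t_s^2)|X_s|/\sqrt n+C|t_sY_s| .
\]
The quartic term in $K$ then gives $\phi\le C\sum_s(1+|X_s|^2/n+|Y_s|^{4/3})$. Under $\E\la\cdot\ra$, the vector $X_s$ is the sum of a vector of norm at most $C_\rho\sqrt n$ and a Gaussian vector with bounded covariance. Hence $t_s$ and $Y_s$ are sub-Gaussian, and the first two bounds follow. The third follows from $\la\phi\ra\le\log\la e^\phi\ra$ and the first two.
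\end{proof}

Under the bound $\E\la e^{2\phi}+\phi^2\ra\le C$, the quantity $\E\log\la e^\phi\ra$ is a uniformly continuous function of the law of the sequence of replicas $(\phi^i)_{i\ge1}$. Indeed, truncating $\phi$ causes a uniformly small error, after which the logarithm can be approximated by polynomials.

\subsection{Limit of the increment}

\begin{proposition}\label{p.limit}
Fix $\eta>0$ and a cell. Consider a sequence of triples $(P,k,w)$ with $n\to\infty$, $\eta\le k_s\le1$, and $w\in\cW_1$, along which $(k,w)$ converges. Suppose that, up to additive constants, $J_P/n$ converges uniformly on $\{0\le k_s\le4\}\times\cW_1$ to a function that is concave in $k$. Then each $p_s$ converges almost everywhere, to a limit determined by this function and the limit of $(k,w)$. Moreover, $D(P,k,w)$ converges to a number $\mathcal D(k,w,p)$ that depends only on the limits of $k$, $w$, and $p$.
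\end{proposition}

\begin{proof}
We fix $s$ and drop it from the notation. We say that a variable concentrates if it is within $o(n)$ of its mean in $L^1$.

\emph{Step 1: field energies.} For $|\varphi|\le1/2$, let $\Phi^\varphi$ be the value of $\Phi(0,0)$ when $k$ is replaced by $(1+\varphi)^2k$. Use the control $m/(1+\varphi)$ in~\eqref{e.ito}, and keep the controls of the other species. The trajectory is $\int(1+\varphi)\,\d X$ and the running cost is unchanged. Hence
\begin{equation}\label{e.exp}
\log\E\big[e^{\sigma\cdot\int\varphi\,\d X}\,\big|\,\cF_\rho\big]\le\Phi^\varphi-\Phi^0+\mathsf M',
\end{equation}
with $\mathsf M'$ centered and of variance at most $C_\rho n$. Jensen's inequality and~\eqref{e.dim} give
\begin{equation}\label{e.lower}
\Phi^\varphi-\Phi^0\ge\E\,\sigma\cdot\int\varphi\,\d X=n\int\varphi\,(\chi+r\zeta-\Gamma)\,\d q .
\end{equation}
Take $\varphi=\pm\theta\mathbf 1_{[0,r]}$. Concavity gives $\Phi^\varphi+\Phi^{-\varphi}-2\Phi^0\le n(C\theta^2+o(1))$, so~\eqref{e.lower} is an equality up to this error. We let $\theta\to0$ after $n\to\infty$. By~\eqref{e.exp}, $\sigma\cdot X(r)$ concentrates. Moreover, the limit of
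\[
c(r)=\frac1n\E\,\sigma\cdot X(r)=\int_0^r\Big(1-\int_{r'}^\rho p\,\d\mu\Big)\d q(r')
\]
is a derivative of the limit of $\Phi^\varphi/n$. Since $\dot q\ge\eta$ and $\dot\zeta>0$, this identifies every subsequential limit of the monotone functions $p$.

\emph{Step 2: overlaps.} Fix $r_0<\rho$, and set $A(r)=\E[\int_r^\rho|m|^2\d\mu\,|\,\cF_{r_0}]$ for $r\ge r_0$. By~\eqref{e.hess}, for $r_0\le r_1<r_2$,
\[
\E\big[\sigma\cdot(X(r_2)-X(r_1))\,\big|\,\cF_{r_0}\big]=\int_{r_1}^{r_2}(n-A)\,\d q .
\]
The left side concentrates, $A/n$ is uniformly Lipschitz, and $\dot q\ge\eta$. So each $A(r)$ concentrates. As $|m|^2$ is a submartingale,
\[
|m(r_0)|^2\le\frac{A(r_0)-A(r_1)}{\zeta(r_1)-\zeta(r_0)},
\]
and the means of the two sides differ by at most $n(p(r_1)-p(r_0))$. Thus $|m(r_0)|^2$ concentrates at every continuity point of the limit of $p$.

\emph{Step 3: the Gram matrix.} The variable $m(r)\cdot X(r)=\E[\sigma\cdot X(r)\,|\,\cF_r]$ concentrates around $nc(r)$. By It\^o's formula, $|X(r)|^2$ concentrates around $nv(r)$, where $v(r)=\int_0^r(1+2\zeta c)\,\d q$.

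By~\eqref{e.hess} and~\eqref{e.dim}, we have $\int\zeta^2\,\E|\mathsf C|^2\d q\le n$. So the operator norm of $\mathsf C(r)/n$ tends to zero in measure. Given $\cF_r$, the vector $X(\rho)$ has mean $X(r)+a(r)m(r)$, where $a(r)=\int_r^\rho\zeta\,\d q$, and covariance at most $C_\rho(\mathsf C(r)+\mathrm{Id})$. Hence, for two copies of $(\sigma,X(\rho))$ that split at $r$, inner products are within $o(n)$ of those of the conditional means, on average over $r$. After division by $n$, the inner products between two copies and within one copy converge respectively to
\begin{equation}\label{e.gram}
\begin{pmatrix}p&c+ap\\c+ap&v+2ac+a^2p\end{pmatrix}(r)\qquad\text{and}\qquad\begin{pmatrix}1&c(\rho)\\c(\rho)&v(\rho)\end{pmatrix}.
\end{equation}

\emph{Step 4: conclusion.} The vectors $e_s$ are independent of the replicas. So, given the cascade overlaps, the arrays $(t_s^i,Y_s^i)_{i\ge1}$ converge in law to centered Gaussian arrays with covariances~\eqref{e.gram}, independent over $s$. A Taylor expansion shows that $\phi$ is asymptotic to
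\begin{equation}\label{e.phi}
\log K(t)+\sum_s\Big(\frac{c_s(\rho)}2(t_s^2-1)-t_sY_s\Big).
\end{equation}
We conclude by~\eqref{e.incr} and the remark after Lemma~\ref{l.mom}.
\end{proof}

\subsection{Comparison with Gaussian spins}

We set $q^\circ(r)=\int_0^rw^2$.

\begin{proposition}\label{p.gauss}
Let $\eps>0$. For every $\tau\le\tau_0(\rho,\ell,\eps)$, there is $\eps'=\eps'(\rho,\ell,\eps,\tau)>0$ such that the following holds. If the limits in Proposition~\ref{p.limit} satisfy $\sum_s\int|p_s-r|\,\d\mu\le\eps'$, then
\[
|\mathcal D(k,w,p)|\le\eps+C_\rho\int\Big|\sum_sq_s-(\ell-1)q^\circ\Big|\,\d\mu .
\]
\end{proposition}

\begin{proof}
Let $\hat q(0)=0$ and $0\le\d\hat q\le\ell\,\d q^\circ$. Consider a real spin $t$ with weight $\exp(tY-\frac12(1+\mathsf e(\hat q))t^2)\,\d t$, where $Y$ is a cascade field with path $\hat q\circ\zeta^{-1}$. Let $\mathsf g(\hat q)$ be its expected log-partition function. The Parisi solution is $Y^2/(2\lambda(r))$ plus a function of $r$, where $\lambda(r)=1+\mathsf e(\hat q)-\int_r^\rho\zeta\,\d\hat q$. We have $\lambda\ge1$, because $\chi\ge\zeta(1-r)$. The branch is thus Gaussian with variances at most $C_\rho$, and
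\[
\mathsf g(\hat q)=\frac12\log\frac{2\pi}{\lambda(\rho)}+\frac12\int\frac{\d\hat q}\lambda .
\]
By Gaussian integration by parts, the derivative of $\mathsf g$ in a direction $\tilde q$ is $\frac12\int(r\,\E t^2-\E m(r)^2)\,\tilde q\,\d\mu$. Hence
\begin{equation}\label{e.g}
|\mathsf g(\hat q)-\mathsf g(q^\circ)|\le C_\rho\int|\hat q-q^\circ|\,\d\mu .
\end{equation}
For $\hat q=q^\circ$, we have $1+\mathsf e(q^\circ)=b$, $\lambda=w$, and $\mathsf g(q^\circ)=\frac12\log2\pi+\mathsf S(w)$. In this case, $m$ is a standard Brownian motion and $\E t^2=1$.

Take one spin $t_s$ of this last kind for each species. Split its field as $Y_s+Y'_s$, with independent parts attached to $q_s$ and $q^\circ-q_s$; this is possible as $k_s\le1$. Given the cascade overlaps, the replicas of $(t_s,Y_s)$ are Gaussian and independent over $s$. By It\^o's formula, their covariances are~\eqref{e.gram} with $p_s(r)=r$, in which case $c_s(\rho)=\mathsf e(q_s)$. The entries of~\eqref{e.gram} are Lipschitz in $p_s$ for the norm of $L^1(\mu)$. So, for small $\eps'$, the number $\mathcal D-\mathsf T$ is within $\eps/2$ of $\E\log\la e^\phi\ra$ computed in this model, with $\phi$ as in~\eqref{e.phi}.

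The factor $e^\phi$ cancels the fields $Y_s$. It leaves the weight
\[
K(t)\prod_s\exp\Big(t_sY'_s-\frac{b_s}2t_s^2-\frac12\mathsf e(q_s)\Big),\qquad b_s=1+\mathsf e(q^\circ-q_s)\ge1 .
\]
Write $t_o=t$, and $t_s=t+\sqrt\tau g_s$ for $s\ne o$. Integrating over $g$, we obtain the weight of a single spin with $\hat q=\sum_s(q^\circ-q_s)$, times $(2\pi)^{(\ell-1)/2}\exp(-\frac12\sum_s\mathsf e(q_s))$, times
\[
H=\E_g\exp\Big(\sum_{s\ne o}\Big(\sqrt\tau g_s\big(Y'_s-(b_s-1)t\big)-\frac\tau2(b_s-1)g_s^2\Big)-\tau\sum_st_s^4\Big),
\]
where the $g_s$ are standard Gaussian. Under the averaged Gibbs measure of that spin, $(t,Y')$ is Gaussian with bounded covariance. Jensen's inequality, used in both directions, gives $|\E\log\la H\ra|\le C_\rho\tau$ for small $\tau$. Altogether, up to an error $\eps/2+C_\rho\tau$, the number $\mathcal D$ equals
\[
\mathsf T+\mathsf g(\hat q)+\frac{\ell-1}2\log2\pi-\frac12\sum_s\mathsf e(q_s)-\ell\,\mathsf g(q^\circ)=\mathsf g(\hat q)-\mathsf g(q^\circ).
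\]
We conclude by~\eqref{e.g}.
\end{proof}

\section{Results concerning saddle points}\label{s.saddle}

Given $\delta,\eta>0$ and an $\eta$-dense cell $\cW_0$, we define
\[
\tilde J_P(k,w)=J_P(k,w)-\delta n\int\log w\,\d r,\qquad W_P=\max_{\eta\le k_s\le1}\ \min_{w\in\cW_0}\tilde J_P(k,w).
\]
By~\eqref{e.lip} and~\eqref{e.weak},
\begin{equation}\label{e.WJ}
\big|W_P-\sup_k\inf_wJ_P\big|\le C_\rho(\delta+\eta)n .
\end{equation}
A pair $(k,w)$ in this domain is a \textbf{$\theta$-saddle} if
\[
\tilde J_P(\tilde k,w)-\theta n\le\tilde J_P(k,w)\le\tilde J_P(k,\tilde w)+\theta n
\]
for all $\tilde k,\tilde w$ in the domain. We call $P$ \textbf{$M$-tame} if it has a density bounded by $e^{Mn}$ and $W_P\ge-Mn$.

\subsection{The increment at a saddle point}

\begin{proposition}\label{p.saddle}
There is $C_\ell$ such that the following holds when $\log b\ge4M+C_\ell$. Let $\eps>0$. Take $\delta$ and $\tau$ small enough, then $\eta$ small enough, and any $\eta$-dense cell. There is $\theta>0$ such that $|D(P,k,w)|\le\eps$ whenever $n\ge1/\theta$, $P$ is $\theta$-concave and $M$-tame, and $(k,w)$ is a $\theta$-saddle.
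\end{proposition}

\begin{proof}
Consider a sequence of such triples with $\theta\to0$. Along a subsequence, Proposition~\ref{p.limit} applies. We keep the notation $k,w,p_s,\Gamma_s,\chi_s$ for the limits, which satisfy $\d p_s\ge\chi_s^2\,\d q_s$ by~\eqref{e.dim}. It suffices to show that $|\mathcal D(k,w,p)|<\eps$.

\emph{Step 1: optimality in $k$.} By~\eqref{e.lower}, moving from $k$ to $k+a(\tilde k-k)$ increases $J_P/n$ by at least
\[
-\frac a2\sum_s\int\Gamma_sw^2(\tilde k_s-k_s)\,\d r-Ca^2 .
\]
So, almost everywhere, $k_s=\eta$ on $\{\Gamma_s>0\}$ and $k_s=1$ on $\{\Gamma_s<0\}$. We have $\dot\Gamma_s=-(p_s-r)\dot\zeta$, and $p_s$ is increasing and nonnegative. Thus $p_s(r_0+)=r_0$ at any minimum point $r_0<\rho$ of $\Gamma_s$.

Suppose that this minimum is negative. Just after $r_0$, we then have $k_s=1$ and $\chi_s>\chi$, so $\d p_s\ge(\chi_s/\chi)^2\d r$ gives $p_s>r$. Then $\Gamma_s$ decreases further, which is absurd. Since $\Gamma_s(\rho)=0$, we obtain
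\begin{equation}\label{e.active}
\Gamma_s\ge0,\qquad p_s(\rho-)\ge\rho,\qquad(\Gamma_s,p_s,\chi_s)=(0,r,\chi)\ \text{ a.e.\ on }\{k_s>\eta\}.
\end{equation}

\emph{Step 2: optimality in $w$.} At finite $n$, let $n\mathsf H$ be the expected relative entropy, with respect to $P$, of the law of $\sigma$ given $\cF_\rho$. Keep the feedback control of $(k,w)$. The Gibbs variational principle bounds $J_P(k,\tilde w)/n$ from below by the affine function
\begin{equation}\label{e.affine}
\sum_s\int k_s\Big(\big(w\chi_s-\tfrac12\big)\tilde w+\tfrac12(p_s-r)\dot{\tilde w}\Big)\d r-(\ell-1)\mathsf S(\tilde w)-\mathsf H,
\end{equation}
with equality at $\tilde w=w$. By~\eqref{e.second}, the gap is at most $C|\tilde w-w|^2+o(1)$ near $w$. So, in the limit, $w$ satisfies the first-order condition on $\cW_0$ for~\eqref{e.affine} minus $\delta\int\log\tilde w$. We set
\[
y=\sum_sk_s-(\ell-1)-2\delta/w .
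\]
Using~\eqref{e.active} and the density of the cell, we get
\begin{equation}\label{e.first}
\int(\tilde w-w)\,y\,\d r\ge-C_\rho\eta\qquad\text{for all }\tilde w\in\cW .
\end{equation}

\emph{Step 3: an entropy bound.} A ball of radius $a\sqrt n$ meets $\bS_n$ in a set of measure at most $(Ca)^{n-1}$. Hence $\int e^{-b|x-m|^2/2}\d x\le C^nb^{-(n-1)/2}$ for all $m\in\R^n$, with an absolute constant $C$. By~\eqref{e.active}, we have $b\,\E|\sigma_s-m_s(\rho)|^2\le n+o(n)$. The entropy inequality and the bound on the density of $P$ therefore give
\[
\mathsf H\ge\frac\ell2\log b-M-C\ell-o(1).
\]
We insert this in~\eqref{e.affine} at $\tilde w=w$ and use $W_P\ge-Mn$. This gives
\begin{equation}\label{e.positive}
\int wy\,\d r\ge\log b-4M-2C\ell-C_\rho(\delta+\eta)\ge1,
\end{equation}
for a suitable $C_\ell$ and small $\delta,\eta$.

\emph{Step 4: the limit $\eta\to0$.} Set $Q(r)=\int_0^rw^2y$. We claim that, for fixed $\delta$, both $\int|Q|\,\d\mu$ and $\int|p_s-r|\,\d\mu$ tend to zero with $\eta$, uniformly over the limits considered above.

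Take a sequence of such limits with $\eta\to0$. We may assume that $\mu\to\mu_*$ and $y\to y_*$ weakly, so that $w\to w_*$ and $Q\to Q_*$ uniformly. Define
\[
G(r')=\int(1-r\vee r')\,w_*^2y_*\,\d r,\qquad\text{so that }\dot G=-Q_* .
\]
We use the limit of~\eqref{e.first} for the measure $(1-a)\mu_*+a\delta_{r'}$ and let $a\to0$. This yields $G(r')\le\int G\,\d\mu_*=\int w_*y_*\,\d r$. So $\mu_*$ is carried by the maximum points of $G$, and $\max G\ge1$ by~\eqref{e.positive}. If $\rho$ were a maximum point, we would have $Q_*(\rho)\le0$, and thus $G(\rho)=(1-\rho)Q_*(\rho)\le0$. This is impossible. Since $Q_*(0)=0$, we conclude that $Q_*=0$ on the support of $\mu_*$. This proves the first part of the claim.

Next, let $r_0$ be in that support and let $a>0$. As $G$ is maximal at $r_0<\rho$, there is $r_1\in(r_0,r_0+a)$ with $\int_{r_0}^{r_1}w_*^2y_*=Q_*(r_1)\ge0$. Wherever $k_s=\eta$, we have $y\le\eta-2\delta/b$. So, for small $\eta$ and every $s$,~\eqref{e.active} provides a point $r_2\in(r_0,r_1)$ with $\Gamma_s(r_2)=0$ and $p_s(r_2)=r_2$.

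Let $I=(r_0-a,r_0+a)$. On the part of $I$ to the right of $r_2$, we have $p_s-r\ge-2a$, and $\int(p_s-r)\,\d\mu\le0$ because $\Gamma_s\ge0$. On the part to the left, we have $p_s-r\le2a$ and $\int(p_s-r)\,\d\mu\ge0$. Hence $\int_I|p_s-r|\,\d\mu\le4a\,\mu(I)$. We cover the support of $\mu_*$ by finitely many such intervals, with overlap at most two. This gives $\limsup\int|p_s-r|\,\d\mu\le8a$, and the claim follows.

Finally, $\sum_sq_s-(\ell-1)q^\circ=Q+2\delta\int_0^rw$. We conclude by Proposition~\ref{p.gauss}, applied with $\eps/2$.
\end{proof}

\subsection{Conservation of the saddle value}

Concavity may be lost after a macroscopic number of steps, and the dominant piece of the new measure may depend on $w$. The point of the next result is that a single piece retains the saddle value.

\begin{proposition}\label{p.step}
Choose the parameters as in Proposition~\ref{p.saddle}, with $\delta\log b\le\eps$. Let $h>0$ be small enough, let $\kappa\in(0,h^2]$, and let $a\ge1$. For large $n$, let $P$ be $\kappa$-concave and let $P^*$ result from $\lfloor hn\rfloor$ independent steps. With probability at least $1-n^{-a}$, the pieces of every $\kappa$-decomposition of $P^*$ satisfy $\max_lW_{P_l}\le W_P+Chn$ and, if $P$ is $M$-tame,
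\[
\big|\max_lW_{P_l}-W_P\big|\le3\eps hn .
\]
\end{proposition}

\begin{proof}
In this proof, $o(\cdot)$ refers to $h\to0$, uniformly in $P$, with $n$ large in terms of $h$ and $a$.

By Lemma~\ref{l.mom} and Burkholder's inequality, the partial sums of the increments of $J$ stay within $n^{2/3}$ of the sums of their conditional means. With probability at least $1-n^{-a}$, this holds simultaneously on any fixed finite set of pairs $(k,w)$ with $w\in\cW_1$. We take such a set so fine that equicontinuity gives errors of at most $h^2n$ for the other pairs. Then every intermediate measure $P'$ satisfies $|J_{P'}-J_P|\le Chn$ on $\{0\le k_s\le4\}\times\cW_1$. This proves the first assertion.

Proposition~\ref{p.limit} and the Arzel\`a--Ascoli theorem now give $D(P',k',w')-D(P,k,w)=o(1)$ whenever $(k',w')$ and $(k,w)$ are at distance $o(1)$ in $\{\eta\le k_s\le1\}\times\cW_1$. Put $f=\tilde J_P/n$ and $f_l=\tilde J_{P_l}/n$. We apply Lemma~\ref{l.V}(1), in which the remainder $P_0$ is negligible because $|J_{P_0}-\log|P_0||\le C_\rho n$. We obtain
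\begin{equation}\label{e.expand}
\max_lf_l=f+h\tilde D+o(h),\qquad\tilde D(k,w)=D(P,k,w)+\delta\int\log w\,\d r .
\end{equation}

Suppose that $P$ is $M$-tame. Let $k^*$ maximize $\min_wf$, and let $w^*$ minimize $\max_kf$. By Lemma~\ref{l.cons},
\[
f(\cdot,w^*)\le W_P/n+\kappa,\qquad f(k^*,\cdot)\ge W_P/n .
\]
Proposition~\ref{p.saddle} gives $|\tilde D|\le2\eps$ at every $O(h)$-saddle.

\emph{Upper bound.} Suppose that $W_{P_l}\ge W_P$, and let $k$ be optimal for $W_{P_l}$. Then $f(k,\cdot)\ge W_P/n-Ch$ on $\cW_0$, so $(k,w^*)$ is an $O(h)$-saddle. Therefore
\[
W_{P_l}/n\le f_l(k,w^*)\le W_P/n+2\eps h+o(h).
\]

\emph{Lower bound.} We fix $k=k^*$ and omit it from the notation. Choose $l$ maximizing $f_l(w^*)$. Thanks to the logarithmic term, $f_l-c|\cdot|^2$ is convex, with $c=c(\rho,\delta)>0$. Let $w^*+v\in\cW_0$ with $|v|\le\sqrt h$, and fix $\vartheta\in(0,1)$. Then $w^*-\vartheta v\in\cW_1$ for small $h$, and
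\begin{align*}
f_l(w^*+v)-f_l(w^*)&\ge\vartheta^{-1}\big(f_l(w^*)-f_l(w^*-\vartheta v)\big)+c|v|^2\\
&\ge\vartheta^{-1}\big(f(w^*)-f(w^*-\vartheta v)\big)+c|v|^2-o(h)\\
&\ge\vartheta^{-1}\big(f(w^*+\vartheta v)-f(w^*)\big)+(c-C\vartheta)|v|^2-o(h)\\
&\ge(c-C\vartheta)|v|^2-o(h).
\end{align*}
The second line uses~\eqref{e.expand} and $\tilde D(w^*-\vartheta v)=\tilde D(w^*)+o(1)$. The third uses~\eqref{e.second}, and the last uses the saddle property. Take $C\vartheta\le c/2$. The last expression is then positive when $|v|=\sqrt h$. By convexity, $f_l$ attains its minimum over $\cW_0$ within distance $\sqrt h$ of $w^*$. Thus
\[
W_{P_l}/n\ge f_l(w^*)-o(h)\ge W_P/n-2\eps h-o(h).\qedhere
\]
\end{proof}

\section{Proofs of the main results}\label{s.proofs}

\begin{proof}[Proof of Theorem~\ref{t.main}]
Let $\eps\in(0,1/20)$ and $\d P=e^u\d\sigma$. Here $C_L$ denotes constants that depend only on $L$ and $\ell$. We choose the parameters in the following order.
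\begin{itemize}
\item Take $\lambda>0$ small in terms of $\eps,L,\ell$, and set $M=(L+3)/\lambda$.
\item Take any $\rho$ with $\log b\ge4M+C_\ell$.
\item Take $\delta,\tau,\eta,\cW_0$ as in Proposition~\ref{p.step}, with $\tau\le\lambda^2$ and with the error in~\eqref{e.WJ} at most $\eps n$.
\item Take $h$ small, then $\kappa$ small, and then $N$ large.
\end{itemize}
We show that $|N\bar F_N(u)-V_P|\le C_L\eps N$.

\emph{Step 1: iteration.} We perform the steps with the successive columns of $U_s$ as the vectors $e_s$. We group them into stages of $\lfloor hn\rfloor$ steps, where $n$ is the current dimension. We stop at the first stage with $n\le2\lambda N$. The number of stages is bounded, and the final dimension is at least $\lambda N$.

Under the uniform measure on $\bS_i$, the angle $t$ is independent of the rescaled projection, which is uniform. Its density is $\omega_i(t)\propto\cos^{i-2}(t/\sqrt i)$. For large $i$,
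\begin{equation}\label{e.omega}
e^{-\tau t^4}\omega_i(t)\le\Big(1+\frac Ci\Big)\gamma_1(t),\qquad\log\frac{\omega_i(t)}{\gamma_1(t)}\ge-\frac{C(1+t^4)}i\quad\text{if }|t|\le\sqrt i .
\end{equation}
So a step at most doubles the supremum of the density, and all densities remain below $e^{(L+1)N}\le e^{Mn}$.

We decompose $P$ by Lemma~\ref{l.dec}. After each stage, we decompose the image of each piece in the same way and set the remainders aside. The number of pieces stays polynomial in $N$. Hence, with probability tending to one, Proposition~\ref{p.step} holds for all of them. Since $K$ is bounded, the final images of all the remainders have total mass at most $e^{-(L+2)N}$ for small $\kappa$. Also $\sup_k\inf_wJ_{P_0}\le\log|P_0|$, by the choice $\mu=\delta_0$. So the remainders never attain the maximum in the applications of Lemma~\ref{l.V}(1) below.

Let $W^{(j)}$ be the largest value of $W$ over the pieces after $j$ stages. Lemma~\ref{l.V} and~\eqref{e.WJ} give $V_P\ge-LN-o(N)$ and $|W^{(0)}-V_P|\le3\eps N$. As long as $W^{(j)}\ge-(L+1)N$, the best piece is $M$-tame. A piece that is not $M$-tame has $W<-(L+3)N$, and its own pieces at the next stage have $W\le-(L+2)N$. Thus $|W^{(j+1)}-W^{(j)}|\le3\eps hn$. By induction, the final value $W^{\mathrm f}$ satisfies
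\begin{equation}\label{e.conserved}
|W^{\mathrm f}-V_P|\le9\eps N .
\end{equation}

\emph{Step 2: the final measure.} Let $n$ now be the final dimension, and let $P^{\mathrm f}$ be the final image of $P$. Write $x=\Xi(\bt,y)$, where $\bt=(t_i)_{n<i\le N}$ lists the successive angles of $x\in\bS_N$ along the first $N-n$ coordinate axes, and $y\in\bS_n$ is the last rescaled projection. Let $R(\bt)$ be the norm of the last $n$ coordinates of $x$. The form of the metric in spherical coordinates gives
\begin{equation}\label{e.Xi}
|\Xi(\bt,y)-\Xi(\bt',y')|\le\sqrt{N/n}\,|\bt-\bt'|+R(\bt)\,|y-y'|/\sqrt n .
\end{equation}
In the bases formed by the last $n$ columns of the $U_s$, the density of $P^{\mathrm f}$ at $(y_s)$ is
\begin{equation}\label{e.dens}
\int\exp u\big((U_s\Xi(\bt_s,y_s))_s\big)\prod_i\Big(K\big((t_{s,i})_s\big)\prod_s\omega_i(t_{s,i})\,\d t_{s,i}\Big).
\end{equation}

\emph{Step 3: upper bound.} Let $T$ be the set of $x$ with $R(\bt)^2\le2n$ and $\sum_it_i^4\le4N$. Its measure tends to one. The law of $(U_s)$ is invariant under right multiplication by a common rotation. So the expected share of $T$ in the integral $Z_N(u)$ equals the measure of $T$. With probability tending to one, this share is at least $1/2$.

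In~\eqref{e.dens}, we restrict $\bt_o$ to the angles of points of $T$. For $s\ne o$, we impose
\[
|\bt_s-\bt_o|^2\le2\tau N,\qquad\sum_i(t_{s,i}-t_{o,i})^4\le4N .
\]
These conditions have probability tending to one under the factors $\gamma_\tau$. By~\eqref{e.omega} and~\eqref{e.Xi}, the density~\eqref{e.dens} is everywhere at least $e^{-C_L\sqrt\lambda N}Z_N(u)\ge e^{-\eps N}Z_N(u)$. Parts (3) and (1) of Lemma~\ref{l.V}, together with~\eqref{e.WJ}, yield
\[
\log Z_N(u)\le V_{P^{\mathrm f}}+2\eps N\le W^{\mathrm f}+4\eps N .
\]
By~\eqref{e.conserved} and~\eqref{e.conc}, we get $N\bar F_N(u)\le V_P+C_L\eps N$.

\emph{Step 4: lower bound.} We define
\[
\bar Z=\iint\exp u\big((U_s\Xi(\bt,y_s))_s\big)\prod_i\omega_i(t_i)\,\d t_i\prod_s\d y_s .
\]
This variable depends only on the first $N-n$ columns of the $U_s$. We apply~\eqref{e.omega} and~\eqref{e.Xi} in~\eqref{e.dens}, and integrate the Gaussian vectors $\bt_s-\bt_o$. This gives $|P^{\mathrm f}|\le e^{C_L\sqrt\lambda N}\bar Z$. Moreover, $W^{\mathrm f}\le\log|P^{\mathrm f}|+\eps N$ by~\eqref{e.WJ}. So~\eqref{e.conserved} shows that $\log\bar Z\ge V_P-11\eps N$ with probability at least $1/2$.

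Let $Z'\le\bar Z$ be the same integral, restricted to $|y_s-y_o|\le\lambda\sqrt n$ for all $s$. By~\eqref{e.Xi}, we have $Z'\le e^{C_L\lambda N}Z_N(u)$. Given the first $N-n$ columns, the mean of $Z'$ is $\varpi\bar Z$, where $\varpi\ge(c\lambda)^{\ell n}$ is a product of measures of caps. Hence $Z'\ge\varpi\bar Z/2$ with conditional probability at least $\varpi/2$. For small $\lambda$, we obtain
\[
\mathbb P\big(\log Z_N(u)\ge V_P-12\eps N\big)\ge\varpi/4\ge\exp\big(-C_L\lambda\log(1/\lambda)N\big).
\]
For small $\lambda$, this exceeds the bound~\eqref{e.conc} with $t=\eps$. Therefore $N\bar F_N(u)\ge V_P-13\eps N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.add}]
Let $\kappa_N\to0$ so slowly that Lemma~\ref{l.dec} applies with one species, and let $\mathscr P(\nu)$ be the resulting family of pieces. The Parisi equation separates for a product measure. So the products $\bigotimes_s\nu_s$, with $\nu_s\in\mathscr P(e^{u_s}\d x)$, are $\ell\kappa_N$-concave, and
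\[
\frac1N\sup_kJ_{\otimes_s\nu_s}(k,w)=\mathsf S(w)-\sum_s\mathsf c_{\nu_s}(w).
\]
These products exhaust $\d P=e^u\d\sigma$ up to a fraction $\ell e^{-N/\kappa_N}$ of its mass. For fixed $\rho$, Lemma~\ref{l.V} gives
\[
V_P=\max_{(\nu_s)}\inf_w\sup_kJ_{\otimes_s\nu_s}(k,w)+o(N),
\]
uniformly in $u$. The result follows from Theorem~\ref{t.main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c.main}]
For $\ell=2$, the variable $Z_N(u)$ has the law of $\int e^{u(x,Ux)}\d x$.

In Part~(1), the maximum of $u(x,Ux)$ is $-\beta\sqrt N\dist(A,U^{-1}B)$. Restricting the integral to a ball of radius $\sqrt N/\beta$ around a maximizer shows that the logarithm of the integral is within $CN\log\beta$ of this maximum.

In Part~(2), under $\d x$, the density of $a=|x-x'|$ is $a^{N-2}$ times a decreasing function. A rescaling of $a$ gives
\[
\int e^{L\sqrt N|x-x'|}\pi_\beta(x',x)\,\d x\le\Big(\frac\beta{\beta-L}\Big)^{N-1}\le e^{2LN/\beta}.
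\]
With Jensen's inequality, this shows that $\log\int e^{u(x,Ux)}\d x$ and $\log\int e^{v(Ux)}\d\nu(x)$ differ by at most $2LN/\beta$.

In both cases, we conclude by Theorem~\ref{t.main}.
\end{proof}

\end{document}
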